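\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\softmax}{\operatorname{softmax}}
\newcommand{\polar}{\operatorname{polar}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\1}{\mathbf{1}}

\title{A Short Proof of Muon's Convergence on Transformers\\ for Next-Token Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Yang, Huang, and Li recently analyzed two phase Muon training of a one-layer Transformer for next-token prediction.
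Their main theorem states that the excess loss decays like $e^{-\Omega(\sqrt t)}$ and that the attention matrix approaches the spectral maximum margin at rate $O((1+\log t)/\sqrt t)$.
We give a short, self-contained proof of the full theorem, based on two observations.
First, after enough preprocessing, a maximum margin matrix is a descent direction on the entire initial sublevel set.
Second, the excess loss plus a duality gap between this matrix and the momentum contracts at every step.
Both rates then follow from one telescoping sum.
The proof never compares the momentum with the current gradient, and the constants in the rates do not depend on the momentum parameter.
\end{abstract}

\section{Introduction}
Most current language models are Transformers \citep{vaswani2017} trained to predict the next token, and Muon \citep{jordan2024} is increasingly used to train their weight matrices.
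Given a loss $\Loss$, a momentum parameter $\beta\in[0,1)$, and step sizes $\eta_t>0$, its iteration is
\begin{equation}\label{eq:muon}
  M_t=\beta M_{t-1}+(1-\beta)\nabla\Loss(W_t),\qquad
  D_t=\polar(M_t),\qquad
  W_{t+1}=W_t-\eta_tD_t.
\end{equation}
The map $\polar$ replaces every nonzero singular value by one, and $\polar(0)=0$.

\citet{wu2026} study this iteration on a one-layer Transformer whose prediction matrix is trained first and whose attention matrix is trained second.
Their main result, Theorem 2 of their paper, gives rates for the loss and the normalized spectral margin in the second phase.
Its proof, the only one we know of, has to overcome two obstacles.
The loss is not monotone in the individual attention score gaps, and Muon follows the momentum instead of the gradient.
For the first, they order the tokens for each query, build an auxiliary matrix with geometrically growing entries, and keep the attention on the correct token away from zero.
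For the second, they bound the distance from the momentum to the gradient through stability estimates along the past trajectory.
A coarse descent estimate then gives summability of the step size weighted losses, which feeds a second, sharp estimate.
We ask:
\begin{center}
\textit{Can both rates be read off from a single decreasing quantity?}
\end{center}

\paragraph{Contributions.}
We show that they can, under the same assumptions.
\begin{itemize}
  \item We prove one lower bound on the rate at which the loss decreases along a maximum margin matrix.
  It holds on the whole initial sublevel set and has the optimal leading coefficient.
  The token orderings, the auxiliary matrix, and the summability argument are no longer needed.

  \item We absorb the momentum into a potential, adapting the Lyapunov function of \citet{chen2024,chen2025}.
  One line of norm duality replaces the gradient stability, moving average, and momentum error estimates.
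  As a byproduct, the constants in the rates are independent of the momentum parameter.
\end{itemize}
The main phase takes four short lemmas, where the original argument has seventeen, some of which also serve its extensions.
We use only Taylor's formula, convexity, and norm duality.

\section{Preliminaries}
The setting is that of \citet{wu2026}.

\paragraph{Notations.}
We write $[m]=\{1,\ldots,m\}$, $e_i$ for a standard basis vector, $\1$ for the all ones vector, and $\ip{\cdot}{\cdot}$ for the Euclidean or Frobenius inner product.
The spectral norm is $\|\cdot\|_{\op}$ and its dual, the nuclear norm, is $\|\cdot\|_*$.
The singular value decomposition shows that the direction in \eqref{eq:muon} satisfies
\begin{equation}\label{eq:polar}
  \|D_t\|_{\op}\le1,\qquad \ip{M_t}{D_t}=\|M_t\|_*.
\end{equation}

\paragraph{Next-token prediction.}
The vocabulary $\V\subset\R^d$ consists of $K\ge2$ orthonormal vectors.
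Sample $n\in[N]$ has a label $y_n\in[K]$ and a nonempty context $X^{(n)}$, a matrix whose columns are tokens.
Its last column is the query $q_n$, and token $x$ occurs in it $c_{n,x}$ times.
The longest context has length $L_{\max}$.
A bijection $h:\V\to[K]$ gives the label $h(x)$ of the single token context $[x]$.

\paragraph{Architecture.}
With a prediction matrix $W_1\in\R^{K\times d}$ and an attention matrix $W_2\in\R^{d\times d}$, a context $X$ with query $q$ is mapped to the probability vector
\[
  f_{(W_1,W_2)}(X):=\softmax\bigl(W_1X\softmax(X^\top W_2q)\bigr).
\]

\paragraph{Loss.}
The cross entropy losses on the single token contexts and on the full data are
\[
  \Loss_0(W_1):=-\frac1K\sum_{x\in\V}\log[\softmax(W_1x)]_{h(x)},\qquad
  \Loss(W_1,W_2):=-\frac1N\sum_{n=1}^N\log[f_{(W_1,W_2)}(X^{(n)})]_{y_n}.
\]

\paragraph{Algorithm.}
Phase $j\in\{1,2\}$ runs \eqref{eq:muon} from $W_{j,0}=0$ and $M_{j,-1}=0$, with momentum parameter $\beta_j$ and step sizes $\eta_{j,t}=\eta_{j,0}(t+1)^{-1/2}$.
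The preprocessing phase takes $T$ steps on $\Loss_0$ and returns $W_{1,T}$.
The main phase produces iterates $W_{2,t}$ for the loss $\Loss_T(W):=\Loss(W_{1,T},W)$.
We set
\[
  \Delta_T:=\sum_{t=0}^{T-1}\eta_{1,t}\ge\eta_{1,0}\sqrt T,\qquad \ell_T^\star:=\Loss_0(W_{1,T}).
\]

\section{Main Results}
We list the data assumptions of \citet{wu2026}, record the output of preprocessing, and then state the main theorem.
Call $x_n^\star:=h^{-1}(y_n)$ the correct token of sample $n$, and let $\X_n^-$ be the set of all other tokens occurring in its context.
As in their paper, at least one $\X_n^-$ is taken to be nonempty.

\begin{assumption}\label{ass:present}
Each context contains its correct token: $c_{n,x_n^\star}\ge1$.
\end{assumption}

\begin{assumption}\label{ass:count}
The counts satisfy $c_{n,x}\le c_{n,x_n^\star}$ for all $n\in[N]$ and $x\in\X_n^-$.
\end{assumption}

\begin{assumption}\label{ass:sep}
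Some $W\in\R^{d\times d}$ has $(x_n^\star-x)^\top Wq_n\ge1$ for all $n\in[N]$ and $x\in\X_n^-$.
\end{assumption}

\subsection{Preprocessing Phase: The Prediction Matrix}
We need only the following formula from the preprocessing analysis of \citet{wu2026}.

\begin{theorem}\label{thm:phase1}
For all $\beta_1\in[0,1)$, $\eta_{1,0}>0$, and $T\ge1$,
\[
  W_{1,T}\,x=\Delta_T\bigl(e_{h(x)}-\1/K\bigr)\quad(x\in\V),
  \qquad \ell_T^\star=\log\bigl(1+(K-1)e^{-\Delta_T}\bigr).
\]
\end{theorem}

\subsection{Main Phase: Loss and Margin Rates}
The margin of an attention matrix and the spectral maximum margin are
\[
  \rho_2(W):=\min_{n\in[N],\,x\in\X_n^-}(x_n^\star-x)^\top Wq_n,\qquad
  \gamma_2:=\max_{\|W\|_{\op}\le1}\rho_2(W).
\]
By homogeneity, $1/\gamma_2$ is the least spectral norm of a matrix as in Assumption \ref{ass:sep}.
That assumption and the unit length of the tokens give $0<\gamma_2\le2$.

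\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:present}--\ref{ass:sep} hold, and fix $\beta_1,\beta_2\in[0,1)$ and $\eta_{1,0}>0$.
There is $\bar T\ge0$ such that each integer $T>\bar T$ admits $\bar\eta_T>0$ for which the following is true.
Whenever $0<\eta_{2,0}\le\bar\eta_T$, both bounds below hold with constants $C_1,C_2,C_3,C_4>0$ and $t_T\ge1$ determined by $K$, $\Delta_T$, $\eta_{2,0}$, and the training data.

\textbf{\textup{(i) Training loss.}} For all $t\ge1$,
\[
  0<\Loss_T(W_{2,t})-\ell_T^\star\le C_1t^{C_2}e^{-C_3\sqrt t}.
\]

\textbf{\textup{(ii) Normalized spectral margin.}} For all $t\ge t_T$, the iterate $W_{2,t}$ is nonzero and
\[
  0\le\gamma_2-\rho_2\left(\frac{W_{2,t}}{\|W_{2,t}\|_{\op}}\right)\le C_4\frac{1+\log t}{\sqrt t}.
\]
\end{theorem}

This is Theorem 2 of \citet{wu2026}, except that their $C_1,\ldots,C_4$ and $t_T$ may also depend on $\beta_2$.
Here $\beta_2$ enters only through the requirement $\bar\eta_T\le(1-\beta_2)/2$.
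Appendix \ref{app:proofs} contains the complete proofs of both theorems.

\begin{remark}\label{rem:steps}
The proof applies to any nonincreasing main phase step sizes with $\eta_{2,0}\le\bar\eta_T$, $\eta_{2,t}\to0$, and $\sum_t\eta_{2,t}=\infty$.
It bounds the margin gap by $O\bigl((1+\sum_{k<t}\eta_{2,k}^2)/\sum_{k<t}\eta_{2,k}\bigr)$, which covers the power law schedules of \citet{wu2026}.
\end{remark}

\begin{remark}\label{rem:threshold}
The theorem leaves $\bar T$ unspecified.
Our proof takes $\Delta_T\ge4K^2N\log K/\gamma_2$, whereas the original proof takes the smaller value $\Delta_T\ge2N(K-1)\log K$.
Appendix \ref{app:threshold}, which the theorem does not rely on, shows that our potential also works from that value.
\end{remark}

\section{Related Work}
\paragraph{Transformers and NTP.}
\citet{tarzanagh2023} connect attention training with maximum margin token selection.
\citet{huang2024} analyze the two phase procedure for normalized gradient descent.
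They bound the correlation between the negative gradient and the maximum margin matrix in terms of the correct token's attention weight, assuming that no token is both preferred and rejected under the same query.
The first case of Lemma \ref{lem:direction} is an estimate of this kind.
From \citet{wu2026} we keep the preprocessing computation, the grouping of attention by token, the bounds of Lemma \ref{lem:loss}, the form of the Taylor estimate, and the passage from loss to margin through attention ratios.
All of these are proved again below.

\paragraph{Muon.}
\citet{chen2024} introduce a Lyapunov function for Lion type methods, and \citet{chen2025} apply it to Muon with weight decay $\lambda$.
In our sign convention, they add to the loss a multiple of $\|M\|_*+\ip{M}{\lambda W}$.
Our potential has this form, with a fixed maximum margin matrix in place of $\lambda W$ and a weight proportional to the step size.
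The recursion \eqref{eq:gap} behind it is a discounted version of the ``be the leader'' step of \citet{kalai2005}.
Online learning views of Adam and Muon appear in \citet{ahn2024} and \citet{li2026}.

\paragraph{Maximum Margin Theory.}
Testing updates against a fixed separator goes back to the perceptron analysis \citep{novikoff1962}.
It is also standard to derive margin rates by comparing the logarithm of the loss with the sum of the step sizes \citep{telgarsky2013,gunasekar2018,nacson2019}.
For linear models, \citet{zhang2024} and \citet{fan2025} extend this scheme to Adam and Muon by bounding the difference between momentum and gradient, and \citet{wu2026} take the same route for attention.
\citet{yang2026} treat momentum in mirror descent for linear models through summation by parts.

\textit{In comparison,} our new steps are the second case of Lemma \ref{lem:direction}, which lets one direction serve on the whole sublevel set, and the contraction in Lemma \ref{lem:potential}, which retains the exact coefficient $\gamma_2$ with no error term from momentum.

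\section{Conclusion and Future Work}
The loss and margin rates of two phase Muon follow from one descent direction and one potential.
In the main phase, the argument uses the polar factor only through \eqref{eq:polar}.
We have not revisited the results of \citet{wu2026} on unseen contexts, Schatten updates, or Adam.
It would be interesting to know whether a similar potential controls simultaneous training of the two matrices.

\appendix
\numberwithin{equation}{section}

\section{Proofs of the main results}\label{app:proofs}

\subsection{Preprocessing: proof of Theorem \ref{thm:phase1}}
\begin{proof}
Let $B:=\sum_{x\in\V}(e_{h(x)}-\1/K)x^\top$.
Since the tokens are orthonormal and $h$ is bijective, $Bx=e_{h(x)}-\1/K$ and $BB^\top=I-\1\1^\top/K$.
The latter is a projection, so $\polar(-mB)=-B$ for every $m>0$.
For $b\in\R$,
\[
  \nabla\Loss_0(bB)=\frac1K\sum_{x\in\V}\bigl(\softmax(be_{h(x)})-e_{h(x)}\bigr)x^\top=-\frac{B}{e^b+K-1}.
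\]
By induction, each momentum $M_{1,t}$, $t\ge0$, is a negative multiple of $B$, and step $t$ adds $\eta_{1,t}B$ to the iterate.
Hence $W_{1,T}=\Delta_TB$, which gives both formulas.
\end{proof}

\subsection{Main phase: proof of Theorem \ref{thm:main}}

\paragraph{Proof overview.}
Lemma \ref{lem:loss} compares the excess loss with the attention on incorrect tokens, and Lemma \ref{lem:taylor} is a Taylor bound.
Lemma \ref{lem:direction} shows that a maximum margin matrix is a descent direction.
Lemma \ref{lem:potential} shows that Muon makes the same progress when measured by a suitable potential.

Throughout, we drop the phase index, write $\Delta:=\Delta_T$ and $\gamma:=\gamma_2$, and fix $V$ with $\|V\|_{\op}\le1$ and $\rho_2(V)=\gamma$.
Let $E(W):=\Loss_T(W)-\ell_T^\star$ and $E_t:=E(W_t)$, so that $E_0=E(0)$.
The constants are
\[
  \kappa:=\frac{K\Delta}{e^\Delta+K-1},\qquad
  A_1:=\frac{KN}{\kappa},\qquad
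  A_2:=\frac{6\Delta(\Delta+2)}{\kappa},\qquad
  C:=A_2(1+A_1E_0).
\]

\subsubsection*{Attention loss}
We work with one sample at a time, omit $n$, and use the index $\star$ for its correct token.
The attention on token $x$ is
\[
  a_x:=\frac{c_xe^{x^\top Wq}}{\sum_{z\in\V}c_ze^{z^\top Wq}}.
\]
By Theorem \ref{thm:phase1}, label $h(x)$ has logit $\Delta(a_x-1/K)$.
The sample loss is therefore
\begin{equation}\label{eq:F}
  \ell=F(a):=\log\sum_{x\in\V}e^{\Delta(a_x-a_\star)}\ge0.
\end{equation}
The function $F$ is convex on $\R^{\V}$, with $F(e_\star)=\ell_T^\star$ and $\nabla F(a)=\Delta(p-e_\star)$, where $p:=\softmax(\Delta a)$.
Set
\[
  \varepsilon:=\ell-\ell_T^\star,\qquad s:=1-a_\star,\qquad r:=\ip{p}{a}-a_\star.
\]
Thus $E(W)$ is the average of $\varepsilon$ over the samples.

\begin{lemma}\label{lem:loss}
For every $W$ and every sample,
\begin{equation}\label{eq:tangent}
  \kappa s\le\varepsilon\le\Delta(1-p_\star+r).
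\end{equation}
Moreover, $E(W)>0$ and $s\le NE(W)/\kappa$.
If $E(W)\le E_0$, then $\ell\le N\log K$.
\end{lemma}

\begin{proof}
Convexity gives $\ip{\nabla F(e_\star)}{a-e_\star}\le\varepsilon\le\ip{\nabla F(a)}{a-e_\star}$.
Since $\nabla F(e_\star)=\kappa(\1/K-e_\star)$, this is \eqref{eq:tangent}.
Every sample thus has $\varepsilon\ge0$, so $\kappa s\le\varepsilon\le NE(W)$, and $s>0$ for a sample with $\X_n^-\ne\varnothing$.
At $W=0$, Assumption \ref{ass:count} makes all exponents in \eqref{eq:F} nonpositive, so $\Loss_T(0)\le\log K$.
Hence $E(W)\le E_0$ implies $\ell\le N\Loss_T(W)\le N\log K$.
\end{proof}

\subsubsection*{Directional estimates}
Let dots denote derivatives in $\tau$ along a line $W+\tau H$ with $\|H\|_{\op}\le1$.
Put $g_x:=(x^\star-x)^\top Hq$ and $\bar g:=\sum_xa_xg_x$.
Then $g_\star=0$, any two of the $g_x$ differ by at most $2$, and differentiating the softmax gives
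\begin{equation}\label{eq:dots}
  \dot a_x=a_x(\bar g-g_x),\qquad
  \ddot a_x=a_x\Bigl[(\bar g-g_x)^2-\sum_za_z(\bar g-g_z)^2\Bigr].
\end{equation}

\begin{lemma}\label{lem:taylor}
For every $W$, $\|H\|_{\op}\le1$, and $0\le\eta\le1/2$,
\[
  E(W+\eta H)\le(1+A_2\eta^2)E(W)+\eta\ip{\nabla E(W)}{H}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:dots}, $|\dot a_x|\le2a_x$ and $|\ddot a_x|\le4a_x$.
Since $1-a_\star=s=\sum_{x\ne\star}a_x$, it follows that $\|\dot a\|_\infty\le2s$ and $\|\ddot a\|_\infty\le4s$.
Therefore
\[
  \ddot\ell=\Delta^2\Bigl(\sum_xp_x\dot a_x^2-\ip{p}{\dot a}^2\Bigr)+\Delta\ip{p-e_\star}{\ddot a}
  \le4\Delta^2s^2+8\Delta s\le4\Delta(\Delta+2)s.
\]
Also $\dot s\le2s$, so $s(\tau)\le3s(0)\le3\varepsilon(0)/\kappa$ for $0\le\tau\le1/2$.
On this interval $\ddot\ell\le2A_2\,\varepsilon(0)$.
Apply Taylor's formula and average over the samples.
\end{proof}

\begin{lemma}\label{lem:direction}
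If $\Delta\ge4K^2N\log K/\gamma$ and $E(W)\le E_0$, then
\[
  -\ip{\nabla E(W)}{V}\ge\frac{\gamma E(W)}{1+A_1E(W)}.
\]
\end{lemma}

\begin{proof}
Take $H=V$.
It suffices to show $-\dot\ell\ge\gamma\varepsilon/(1+A_1E(W))$ at $\tau=0$ for each sample.
By \eqref{eq:dots} and $g_\star=0$,
\begin{equation}\label{eq:slope}
  -\dot\ell=-\Delta\ip{p-e_\star}{\dot a}=\Delta\sum_{x\ne\star}a_xg_x(p_x-r),
\end{equation}
and $\gamma\le g_x\le2$ in every term with $a_x>0$.
Let $z$ maximize $a_z$.
It also maximizes $p_z$, so $a_z,p_z\ge1/K$.
Moreover, $r\le a_z-a_\star$.

\emph{Case 1: $z=\star$.}
Now $r\le0$, so we may replace $g_x$ by $\gamma$ in \eqref{eq:slope}.
Using $\sum_{x\ne\star}a_xp_x=r+a_\star(1-p_\star)$ and then \eqref{eq:tangent},
\[
  -\dot\ell\ge\gamma\Delta\sum_{x\ne\star}a_x(p_x-r)=\gamma a_\star\Delta(1-p_\star+r)\ge\gamma a_\star\varepsilon.
\]
This is enough, because $1/a_\star=1+s/a_\star\le1+Ks\le1+A_1E(W)$.

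\emph{Case 2: $z\ne\star$.}
By \eqref{eq:F}, $\Delta r\le\Delta(a_z-a_\star)\le\ell$.
By Lemma \ref{lem:loss}, $\Delta\gamma/K^2\ge4N\log K\ge4\ell$.
Since $0\le\bar g\le2$, equation \eqref{eq:slope} gives
\[
  -\dot\ell\ge\Delta a_zg_zp_z-\bar g\,\Delta r\ge\frac{\Delta\gamma}{K^2}-2\ell\ge2\ell\ge\gamma\varepsilon.\qedhere
\]
\end{proof}

\subsubsection*{Descent and margin convergence}
Write $S_t:=\sum_{k<t}\eta_k$ and $Q_t:=\sum_{k<t}\eta_k^2$.

\begin{lemma}\label{lem:potential}
Let $\Delta\ge4K^2N\log K/\gamma$, and let the step sizes be positive and nonincreasing with $\eta_0\le\min\{(1-\beta)/2,\gamma/C\}$.
Then, for all $t\ge0$,
\begin{equation}\label{eq:logloss}
  \log E_t\le\log E_0+A_1E_0-\gamma S_t+CQ_t.
\end{equation}
\end{lemma}

\begin{proof}
Let $G_t:=\nabla E(W_t)$, and define the duality gap and the potential by
\[
  \Gamma_t:=\frac{\|M_t\|_*+\ip{M_t}{V}}{1-\beta}\ge0,\qquad
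  P_t:=E_t+\eta_t\Gamma_{t-1}.
\]
Thus $P_t\ge E_t>0$ and $P_0=E_0$.
By \eqref{eq:polar}, the momentum update, and $\ip{M_{t-1}}{D_t}\le\|M_{t-1}\|_*$,
\begin{equation}\label{eq:gap}
  \Gamma_t=\frac{\ip{M_t}{D_t+V}}{1-\beta}\le\beta\Gamma_{t-1}+\ip{G_t}{D_t+V}.
\end{equation}
Multiply by $\eta_t$ and add the inequality of Lemma \ref{lem:taylor} with $H=-D_t$.
The terms $\ip{G_t}{D_t}$ cancel, leaving
\begin{equation}\label{eq:step}
  P_{t+1}\le E_{t+1}+\eta_t\Gamma_t\le(1+A_2\eta_t^2)E_t+\eta_t\ip{G_t}{V}+\beta\eta_t\Gamma_{t-1}.
\end{equation}

Suppose inductively that $P_t\le E_0$, and set
\[
  \lambda_t:=\frac{\gamma\eta_t-C\eta_t^2}{1+A_1P_t}.
\]
The bound on $\eta_0$ and $\gamma\le2$ give $0\le\lambda_t\le1-\beta$.
Since $E_t\le P_t\le E_0$, we have $A_2\le C/(1+A_1P_t)$, and Lemma \ref{lem:direction} gives $\ip{G_t}{V}\le-\gamma E_t/(1+A_1P_t)$.
So \eqref{eq:step} yields
\[
  P_{t+1}\le(1-\lambda_t)E_t+\beta\eta_t\Gamma_{t-1}\le(1-\lambda_t)P_t,
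\]
which also completes the induction.
The function $\phi(u):=\log u+A_1u$ is concave, and hence
\[
  \phi(P_{t+1})-\phi(P_t)\le\Bigl(\frac1{P_t}+A_1\Bigr)(P_{t+1}-P_t)\le-(1+A_1P_t)\lambda_t=-\gamma\eta_t+C\eta_t^2.
\]
Sum these inequalities and use $\log E_t\le\phi(P_t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take
\[
  \bar T:=\left(\frac{4K^2N\log K}{\gamma\,\eta_{1,0}}\right)^2,\qquad
  \bar\eta_T:=\min\left\{\frac{1-\beta}{2},\frac{\gamma}{C}\right\}.
\]
Since $\Delta\ge\eta_{1,0}\sqrt T$, Lemma \ref{lem:potential} applies.
For $t\ge1$ we have $S_t\ge\eta_0\sqrt t$ and $Q_t\le\eta_0^2(1+\log t)$.
Together with $E_t>0$, the bound \eqref{eq:logloss} therefore proves (i) with
\[
  C_1:=E_0e^{A_1E_0+C\eta_0^2},\qquad C_2:=C\eta_0^2,\qquad C_3:=\gamma\eta_0.
\]

For (ii), choose $t_T$ so that the upper bound in (i) is at most $\kappa/(4NL_{\max})$ for all $t\ge t_T$.
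For such $t$, take a sample and a token $x$ attaining $\rho_2(W_t)$.
Lemma \ref{lem:loss} gives $a_x\le s\le NE_t/\kappa\le1/2$, so $a_\star\ge1/2$ and
\[
  e^{-\rho_2(W_t)}=\frac{c_\star a_x}{c_xa_\star}\le\frac{2NL_{\max}}{\kappa}E_t\le\frac12.
\]
In particular, $\rho_2(W_t)>0$ and $W_t\ne0$.
Taking logarithms and using \eqref{eq:logloss},
\[
  \rho_2(W_t)\ge\gamma S_t-CQ_t-C',\qquad C':=A_1E_0+\bigl|\log(2NL_{\max}E_0/\kappa)\bigr|.
\]
Finally, $\|W_t\|_{\op}\le S_t$ by \eqref{eq:polar}, so
\[
  0\le\gamma-\frac{\rho_2(W_t)}{\|W_t\|_{\op}}\le\frac{CQ_t+C'}{S_t}\le\Bigl(C\eta_0+\frac{C'}{\eta_0}\Bigr)\frac{1+\log t}{\sqrt t}.
\]
This is (ii) with $C_4:=C\eta_0+C'/\eta_0$.
The definitions of $C_1,\ldots,C_4$ and $t_T$ involve only $K$, $\Delta$, $\eta_0$, and the data.
\end{proof}

\section{The preprocessing threshold}\label{app:threshold}
This appendix serves only to justify Remark \ref{rem:threshold}.
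Assume just $\Delta\ge2N(K-1)\log K$.
We rederive the two gradient estimates of \citet{wu2026} and insert them into \eqref{eq:step}, which holds for any matrix of spectral norm at most one in place of $V$.

Since $\sum_x\dot a_x=0$, equations \eqref{eq:dots} and \eqref{eq:tangent} give, in any direction,
\[
  -\dot\ell=\sum_{x\ne\star}w_x(g_x-\bar g),\qquad
  w_x:=\Delta a_x(1+p_x-p_\star)\ge0,\qquad
  \varepsilon\le\sum_{x\ne\star}w_x\le2\Delta s.
\]
If $E(W)\le E_0$, then $a_\star\ge1/(2K)$.
Indeed, some $x\ne\star$ has $a_x\ge s/(K-1)$, so \eqref{eq:F} gives $\Delta(1-Ka_\star)/(K-1)\le\ell\le N\log K$.

Let $\widetilde V$ be $\sum_{x,q\in\V}(4K)^{x^\top Vq/\gamma}xq^\top$ scaled to unit spectral norm, and let $\mu:=\min_{x,q\in\V}x^\top\widetilde Vq/(4K)\in(0,1)$.
In each sample, the scores $u_x:=x^\top\widetilde Vq$ satisfy $0<u_x\le u_\star/(4K)$ for $x\in\X_n^-$.
In the direction $\widetilde V$, these tokens therefore have $g_x-\bar g\ge u_\star(a_\star-1/(4K))\ge\mu$ whenever $E(W)\le E_0$.
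Thus $-\ip{\nabla E}{\widetilde V}\ge\mu E$ on that sublevel set.
Take $\eta_0\le\min\{(1-\beta)/2,\mu/(2A_2)\}$.
By induction, \eqref{eq:step} for $\widetilde V$ shows that its potential satisfies $\widetilde P_{t+1}\le(1-\mu\eta_t/2)\widetilde P_t$.
Summing gives $\sum_t\eta_tE_t\le2E_0/\mu$.

In the direction $V$, we have $g_x-\bar g\ge\gamma-2s$ for $x\in\X_n^-$.
Hence $-\dot\ell\ge\gamma\varepsilon-4\Delta s^2\ge(\gamma-A_3E(W))\varepsilon$, where $A_3:=4\Delta N/\kappa^2$.
As $\beta\le1-\gamma\eta_t$, inequality \eqref{eq:step} gives $P_{t+1}\le(1-\gamma\eta_t+A_3\eta_tE_t+A_2\eta_t^2)P_t$, and so
\[
  \log E_t\le\log E_0+2A_3E_0/\mu-\gamma S_t+A_2Q_t.
\]
This is \eqref{eq:logloss} with other constants, and (i) and (ii) follow from it as before.

\end{document}
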